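\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}

\title{Competitive Division of Chores with Few Agents or Few Chores:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ divisible chores among $n$ agents with additive utilities, strictly negative values, and arbitrary strictly negative budgets. Br\^anzei and Sandomirskiy proved that all competitive utility profiles, each with an allocation and prices, can be listed in strongly polynomial time if $n$ or $m$ is fixed.

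We give a short proof of their theorem. It rests on one observation about the inequalities $x_iy_j\le d_{i,j}$, where $d_{i,j}$ is the disutility of agent $i$ for chore $j$. Every equilibrium is a blockwise rescaling of a solution whose tight inequalities form a connected graph, and the blocks are determined by a ranking of the agents. The inequalities are symmetric in agents and chores, so one argument covers both cases. The only external result we use is a textbook maximum flow algorithm.

The proof also lowers the number of operations from $O(m^{n(n-1)/2+3})$ to $O(m^{n+2})$ for fixed $n$, and from $O(n^{m(m-1)/2+3})$ to $O(n^{m+2})$ for fixed $m$.
\end{abstract}

\section*{List of Symbols}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
$[n]$, $[m]$ & \textbf{Agents and chores}, regarded as disjoint sets of nodes.\\
$\vec v,\ \vec b,\ \vec p$ & \textbf{Values, budgets, and prices}, all strictly negative.\\
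$\vec d,\ \vec B,\ \vec q$ & \textbf{Disutilities, required earnings, and wages:} $\vec d=-\vec v$, $\vec B=-\vec b$, $\vec q=-\vec p$.\\
$\vec z$ & \textbf{Allocation:} agent $i$ does the share $z_{i,j}$ of chore $j$.\\
$G(\vec x,\vec y)$ & \textbf{Tight graph:} agent $i$ is joined to chore $j$ when $x_iy_j=d_{i,j}$.
\end{tabular}

\section{Introduction}

The competitive rule divides resources by simulating a market. Each agent is given a virtual budget, and prices are set so that the agents' favorite affordable bundles add up to the available supply. With equal budgets, the outcome is envy-free and Pareto optimal~\cite{Var74}. For goods and additive utilities, it solves a convex program~\cite{EG59} and can be found in strongly polynomial time~\cite{Orl10}.

\paragraph{Division of chores.} When the items are chores, prices act as wages and a budget is an amount to be earned. Such a market can have many equilibria with different utility profiles~\cite{BMSY17}, and a designer who wants to choose among them needs to see them all. Br\^anzei and Sandomirskiy~\cite{BS24} showed how to list the profiles efficiently when there are few agents or few chores. Their proof goes through the geometry of the Pareto frontier and the welfare theorems. We show that the result follows from an elementary rescaling argument.

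\subsection{Our Contributions}

We prove the main theorem of~\cite{BS24} under the same assumptions. In particular, the budgets may be unequal and the values need not be generic.

\begin{theorem}[\textbf{Main Theorem}]\label{thm:main}
Let $n$ agents have additive utilities over $m$ divisible chores, with values $\vec v\in\R_{<0}^{n\times m}$ and budgets $\vec b\in\R_{<0}^n$. If $n$ or $m$ is fixed, a strongly polynomial algorithm finds
\begin{itemize}
\item all competitive utility profiles, and
\item for each of them, a competitive allocation with that profile and its price vector.
\end{itemize}
It uses $O(m^{n+2})$ operations for fixed $n$ and $O(n^{m+2})$ operations for fixed $m$.
\end{theorem}

These bounds imply the bounds $O(m^{n(n-1)/2+3})$ and $O(n^{m(m-1)/2+3})$ of~\cite{BS24}, because $k(k-1)/2+3-(k+2)=(k-1)(k-2)/2\ge0$ for every positive integer $k$.

\textbf{\emph{Overview of the algorithm.}} Let $n$ be fixed. We guess $n-1$ ties, each between two agents over one chore, and these determine provisional wages. We also guess a ranking of the agents, which splits the market into blocks. In each block we rescale the wages so that they add up to what its agents must earn. A maximum flow then tells us whether the result is an equilibrium. There are $O(m^{n-1})$ guesses, and they miss no equilibrium.

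\textbf{\emph{Our method and existing techniques.}} The plan of generating candidates and testing them is that of~\cite{BS24}, and so is the use of a balance equation to fix the scale of a candidate. What changes is the way candidates are generated. The proof in~\cite{BS24} characterizes equilibria as critical points of the Nash product, develops criteria for Pareto optimality, and matches faces of the Pareto frontier with graphs. It assembles these graphs from all two-agent subproblems and then derives a formula for utilities along their paths. The case of fixed $m$ needs a further duality lemma, which is deduced from the Second welfare theorem.

Here all of this is replaced by Lemma~\ref{lem:family}, a statement about a positive matrix whose proof takes three paragraphs. It produces the wages, up to scale, together with the blocks. The case of fixed $m$ is the same lemma applied to the transposed matrix.

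The ideas behind that lemma have earlier sources. After taking logarithms, our tight graphs are the \emph{types} of Develin and Sturmfels~\cite{DS04}, whose symmetry under transposition is known. Ardila and Develin~\cite[Theorem~4.6]{AD09} proved that every type is obtained from a connected one by breaking ties according to an ordered partition. Lemma~\ref{lem:family} is a version of this fact that also keeps track of the numerical values, and we prove it from scratch. Scaling a component until a new edge appears is a standard step in market algorithms; this step and the flow test both appear in~\cite{DPSV08}. Our contribution is to see that these ideas suffice for the whole theorem.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} presents the algorithm and proves Theorem~\ref{thm:main} from the properties of two subroutines, which are established in Sections~\ref{sec:family} and~\ref{sec:flow}. Section~\ref{sec:concl}, which the proof does not need, removes two more powers from the running time and shows that the resulting bound is optimal for fixed $n$.

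\subsection{Related Work}

\paragraph{Few agents or few items.} Devanur and Kannan~\cite{DK08} computed equilibria in markets with few agents or few goods by enumerating the cells of an arrangement. Garg and McGlaughlin~\cite{GM20} took this approach to mixtures of goods and chores, and Garg, Hoefer, McGlaughlin, and Schmalhofer~\cite{GHMS23} handled separable piecewise linear concave utilities. These models are more general than ours. Our proof needs no algorithm for arrangements and no linear programming. Enumeration through two-agent subproblems, with its quadratic exponent, is also used in later work on fair division~\cite{GMQ24,GSW26}.

\paragraph{Many agents and many chores.} Chaudhury, Kroer, Mehta, and Nan~\cite{CKMN24} describe equilibria as the KKT points of a program whose constraints are our inequalities $x_iy_j\le d_{i,j}$, written in the variables $1/x_i$ and $y_j$. When both $n$ and $m$ vary, finding even one equilibrium is CLS-complete, as shown independently in~\cite{KMN26} and~\cite{LMTYZ26}.

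\section{Preliminaries}\label{sec:prelim}

\subsection{The Competitive Rule}

One unit of each chore has to be done. An allocation $\vec z\in\R_{\ge0}^{n\times m}$ is \emph{feasible} if $\sum_i z_{i,j}=1$ for all $j$. It gives agent $i$ the bundle $\vec z_i$ and the utility $u_i=\sum_j v_{i,j}z_{i,j}$. The vector $\vec u=(u_1,\dots,u_n)$ is its \emph{utility profile}.

\begin{definition}[Competitive allocation]
A feasible allocation $\vec z$ is \emph{competitive} with prices $\vec p\in\R_{<0}^m$ if, for each agent $i$, the bundle $\vec z_i$ maximizes her utility over the set $\{\vec w\in\R^m_{\ge0}:\sum_j p_jw_j\le b_i\}$. Its utility profile is then called competitive too.
\end{definition}

We work with the positive quantities $\vec d=-\vec v$, $\vec B=-\vec b$, and $\vec q=-\vec p$, and call $q_j$ the \emph{wage} of chore $j$. Agent $i$ then minimizes $\sum_j d_{i,j}w_j$ subject to $\sum_j q_jw_j\ge B_i$.

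We count arithmetic operations and comparisons. An algorithm is \emph{strongly polynomial} if their number is polynomial in $n$ and $m$ and if, on rational input, all numbers it computes have bit length polynomial in that of the input.

\subsection{Tight graphs}

\begin{definition}[Tight graph]
A pair $(\vec x,\vec y)\in\R_{>0}^n\times\R_{>0}^m$ is \emph{admissible} if $x_iy_j\le d_{i,j}$ for all $i$ and $j$. Its \emph{tight graph} $G(\vec x,\vec y)$ has the agents and the chores as nodes, and joins $i$ to $j$ when $x_iy_j=d_{i,j}$.
\end{definition}

Given wages $\vec q\in\R_{>0}^m$, let $x_i(\vec q)=\min_j d_{i,j}/q_j$ be the least disutility at which agent $i$ can earn one unit of money. The pair $(\vec x(\vec q),\vec q)$ is admissible, and every agent has a neighbor in its tight graph, which we denote by $G_{\vec q}$. The following description of equilibria is standard.

\begin{lemma}\label{lem:eq}
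A feasible allocation $\vec z$ is competitive with prices $-\vec q$ if and only if each agent $i$ earns exactly $B_i$, that is, $\sum_j q_jz_{i,j}=B_i$, and $z_{i,j}>0$ only on edges of $G_{\vec q}$. In this case $u_i=-B_i\,x_i(\vec q)$, and $G_{\vec q}$ has no isolated nodes.
\end{lemma}

\begin{proof}
Any bundle $\vec w$ that earns at least $B_i$ satisfies
\[
\sum_j d_{i,j}w_j\ \ge\ x_i(\vec q)\sum_j q_jw_j\ \ge\ x_i(\vec q)\,B_i.
\]
Equality holds throughout if and only if $\vec w$ uses only neighbors of $i$ and earns exactly $B_i$. Such bundles exist, so they are precisely the optimal ones. Finally, every chore is done by someone, so it has a neighbor.
\end{proof}

\section{Computing the Competitive Rule}\label{sec:main}

Our guesses describe an admissible pair up to one unknown factor per block.

\begin{definition}[Template]\label{def:template}
A \emph{template} $(\vec x',\vec y',\Pi)$ consists of vectors $\vec x'\in\R^n_{>0}$ and $\vec y'\in\R^m_{>0}$ and a partition $\Pi$ of the $n+m$ nodes into \emph{blocks}. It \emph{fits} an admissible pair $(\vec x,\vec y)$ if
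\begin{enumerate}
\item[(a)] every edge of $G(\vec x,\vec y)$ has both ends in the same block, and
\item[(b)] each block $K$ has a number $t_K>0$ such that $x_i=t_Kx'_i$ and $y_j=y'_j/t_K$ for all agents $i$ and chores $j$ in $K$.
\end{enumerate}
A family of templates is \emph{complete} if every admissible pair whose tight graph has no isolated nodes is fitted by some member.
\end{definition}

\subsection{The algorithm and proof of Theorem~\ref{thm:main}}

\begin{algorithm}[H]
\DontPrintSemicolon
list a complete family of templates (Lemma~\ref{lem:family})\;
\For{each template $(\vec x',\vec y',\Pi)$ in the family}{
 for each block $K$ and chore $j\in K$, set $\displaystyle q_j=y'_j\cdot\frac{\sum_{\text{agents }i\in K}B_i}{\sum_{\text{chores }c\in K}y'_c}$\label{ln:q}\;
 \If{all $q_j>0$ and the test of Lemma~\ref{lem:flow} finds a competitive $\vec z$ with prices $-\vec q$}{
  record the utility profile of $\vec z$, together with $\vec z$ and $-\vec q$\;}
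}
sort the records and output one for each utility profile\;
\caption{Listing the competitive utility profiles}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every record has passed the test, so it is competitive. Conversely, let $\vec z$ be competitive with prices $-\vec q$. By Lemma~\ref{lem:eq}, the graph $G_{\vec q}$ has no isolated nodes, so some template in the family fits $(\vec x(\vec q),\vec q)$. By~(a) and Lemma~\ref{lem:eq}, we have $z_{i,j}=0$ whenever $i$ and $j$ lie in different blocks. Hence, for each block $K$,
\[
\sum_{i\in K}B_i=\sum_{i\in K}\sum_{j\in K}q_jz_{i,j}=\sum_{j\in K}q_j,
\]
where $i$ ranges over agents and $j$ over chores. By~(b), $\vec q$ is proportional to $\vec y'$ on $K$. Thus line~\ref{ln:q} computes exactly $\vec q$, and the test succeeds. The recorded profile is that of $\vec z$, since by Lemma~\ref{lem:eq} it depends only on $\vec q$.

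For fixed $n$, Lemma~\ref{lem:family} lists $O(m^{n-1})$ templates in $O(m^n)$ operations, and each costs $O(m^3)$ more by Lemma~\ref{lem:flow}. The total, including the sorting, is $O(m^{n+2})$. For fixed $m$, the same count gives $O(n^{m+2})$. On rational input, the entries of a template are products and quotients of a bounded number of entries of $\vec d$. Line~\ref{ln:q} adds at most $n+m$ numbers at a time, so $\vec q$ has polynomial bit length. By Lemma~\ref{lem:flow}, so do $\vec z$ and its profile.
\end{proof}

\section{Complete families of templates}\label{sec:family}

\begin{lemma}\label{lem:family}
Let $\vec d\in\R_{>0}^{n\times m}$. For fixed $n$, a complete family of $O(m^{n-1})$ templates can be listed in $O(m^n)$ operations. The same holds with $n$ and $m$ exchanged.
\end{lemma}

Definition~\ref{def:template} is unchanged if we transpose $\vec d$, exchange $(\vec x,\vec x')$ with $(\vec y,\vec y')$, and replace $t_K$ by $1/t_K$. So it is enough to treat fixed $n$. The family consists of the outcomes of all possible choices in the following two steps.

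\begin{description}
\item[Ties.] Set $x'_1=1$. Repeat $n-1$ times: choose an agent $i$ whose $x'_i$ is already set, an agent $k$ whose $x'_k$ is not, and a chore $j$, and set $x'_k=x'_i\,d_{k,j}/d_{i,j}$. Then set $y'_j=\min_i d_{i,j}/x'_i$ for every chore $j$.
\item[Ranks.] Choose a rank in $\{1,\dots,n\}$ for each agent, with repetitions allowed. Give each chore the largest rank among its neighbors in $G(\vec x',\vec y')$. Nodes of equal rank form a block.
\end{description}

There are at most $(n^2m)^{n-1}n^n=O(m^{n-1})$ sequences of choices, and each takes $O(m)$ operations. It remains to show that the family is complete.

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $(\vec x,\vec y)$ be admissible, and suppose that $G=G(\vec x,\vec y)$ has no isolated nodes. Among the admissible pairs whose tight graph contains $G$, take a pair $(\vec x',\vec y')$ whose tight graph $G'$ has the most edges. Then $G'$ is connected. Indeed, otherwise a component $C$ of $G'$ contains some agent and misses some chore, because no node is isolated. For all agents and chores in $C$, multiply $x'_i$ by $t$ and divide $y'_j$ by $t$, where
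\[
t=\min_{i\in C,\ j\notin C}\ \frac{d_{i,j}}{x'_iy'_j}>1.
\]
The products $x'_iy'_j$ on edges of $G'$ do not change. The only products that grow have $i\in C$ and $j\notin C$; none of them exceeds $d_{i,j}$, and at least one reaches it. So the pair stays admissible and gains an edge, a contradiction.

Dividing $\vec x'$ and multiplying $\vec y'$ by a common factor, we may assume that $x'_1=1$. Since $G'$ is connected, every nonempty proper subset of the agents has a member $i$ who shares a neighbor $j$ with an agent $k$ outside the subset, and then $x'_k=x'_i\,d_{k,j}/d_{i,j}$. Also $y'_j=\min_i d_{i,j}/x'_i$, since every chore has a neighbor. Hence some choice of ties produces $(\vec x',\vec y')$.

Now assign the ratio $r_i=x_i/x'_i$ to each agent and the ratio $s_j=y'_j/y_j$ to each chore. On an edge $(i,j)$ of $G'$ we have $x_iy_j\le d_{i,j}=x'_iy'_j$. This says that $r_i\le s_j$, with equality on the edges of $G$. Every chore has an edge in $G$, and $G\subseteq G'$, so
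\[
s_j=\max\{r_i:\ (i,j)\text{ is an edge of }G'\}.
\]
Choose as the rank of agent $i$ the position of $r_i$ in the increasing list of distinct values among $r_1,\dots,r_n$. By the last formula, the rank of chore $j$ is then the position of $s_j$ in that list. So two nodes lie in the same block exactly when they have the same ratio. This gives~(b), with $t_K$ the common ratio in $K$. It also gives~(a), because $r_i=s_j$ on the edges of $G$.
\end{proof}

\begin{example}
Take $\vec d=\left(\begin{smallmatrix}1&8\\1&2\end{smallmatrix}\right)$, the matrix from the running example of~\cite{BS24}, and $\vec B=(1,3)$. A tie over chore~1 gives $\vec y'=(1,2)$, and a tie over chore~2 gives $\vec y'=(1,8)$. With equal ranks, these are rescaled to the wages $(\frac43,\frac83)$ and $(\frac49,\frac{32}9)$. With unequal ranks, either each agent forms a block with one chore, which gives the wages $(1,3)$, or one agent gets no chore and the test fails. The three wage vectors pass the test. The competitive profiles are therefore $(-\frac34,-\frac94)$, $(-\frac94,-\frac{27}{16})$, and $(-1,-2)$.
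\end{example}

\section{Testing wages and recovering allocations}\label{sec:flow}

We use the Edmonds--Karp algorithm~\cite{EK72}; see~\cite[Section~26.2]{CLRS09}. In a network with $V$ nodes, $E$ arcs, and nonnegative real capacities, it finds a maximum flow with $O(VE^2)$ additions, subtractions, and comparisons. The network below is the one from~\cite{DPSV08}, which is also used in~\cite{BS24}.

\begin{lemma}\label{lem:flow}
Given $\vec q\in\R_{>0}^m$, a strongly polynomial algorithm finds a competitive allocation with prices $-\vec q$, or reports that there is none, in $O((n+m)n^2m^2)$ operations.
\end{lemma}

\begin{proof}
Add a source with an arc of capacity $B_i$ to each agent $i$, and a sink with an arc of capacity $q_j$ from each chore $j$. Turn each edge $(i,j)$ of $G_{\vec q}$ into an arc from $i$ to $j$ of capacity $B_i$. By Lemma~\ref{lem:eq}, the formula $f_{i,j}=q_jz_{i,j}$ is a bijection between competitive allocations with prices $-\vec q$ and flows that saturate all arcs at the source and at the sink. Such a flow exists if and only if $\sum_iB_i=\sum_jq_j$ and a maximum flow has this value, in which case any maximum flow will do. The network has $O(n+m)$ nodes and $O(nm)$ arcs. On rational input, every intermediate flow on an arc is an integer combination of the capacities and is at most $\sum_iB_i$, so it has polynomial bit length.
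\end{proof}

\section{Concluding remarks}\label{sec:concl}

The proof of Theorem~\ref{thm:main} is complete. We end with two observations on the running time.

\textbf{A faster test.} For fixed $n$, merge the chores with the same neighbors in $G_{\vec q}$ into one node, adding their wages. The network then has bounded size. A saturating flow in the original network adds up to one in the merged network. Conversely, a saturating flow in the merged network can be split among the original chores in proportion to their wages. The test therefore takes $O(m)$ operations, and Algorithm~\ref{alg:main} takes $O(m^n)$.

For fixed $m$, merge agents in the same way, and sort the records by $\vec q$. This removes the same repetitions, since a competitive profile determines its wages through $q_j=\min_i d_{i,j}B_i/|u_i|$. The total is $O(n^m)$.

\textbf{Optimality for fixed $n$.} Let $n\ge2$ and $m=(n-1)k+1$. There is one special chore, and the others are indexed by pairs $(a,t)$ with $1\le a<n$ and $1\le t\le k$. Agent $n$ has $B_n=2m$, disutility $m$ for the special chore, and disutility $1$ for the others. Each agent $a<n$ has $B_a=1$, disutility $3^t$ for chore $(a,t)$, and disutility $3^{k+1}m$ for all remaining chores.

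Pick any $h_1,\dots,h_{n-1}\in\{1,\dots,k\}$. Give the chores $(a,1),\dots,(a,h_a)$ to agent $a$ and the rest to agent $n$. Let $x_i=|u_i|/B_i$, and let $q_j=d_{i,j}/x_i$, where $i$ is the agent who does $j$. Each agent $i$ then earns $B_i$, and we have $\frac12\le x_n\le1$ and $x_a<\frac12\,3^{h_a+1}$. Wages are at most $1$ on the chores done by agents $a<n$, at most $2$ on the other non-special chores, and at most $2m$ on the special one. These bounds give $x_iq_j\le d_{i,j}$ for all $i$ and $j$, with equality when $i$ does $j$. Hence $\vec x=\vec x(\vec q)$, and the allocation is competitive by Lemma~\ref{lem:eq}.

We obtain $k^{n-1}$ distinct competitive profiles. Each comes with $m$ prices, so writing out the answer in full takes $\Omega(m^n)$ operations on these instances.

\begin{thebibliography}{LMTYZ26}

\bibitem[AD09]{AD09} F.~Ardila and M.~Develin. Tropical hyperplane arrangements and oriented matroids. \emph{Mathematische Zeitschrift}, 262, 2009. arXiv:0706.2920.

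\bibitem[BMSY17]{BMSY17} A.~Bogomolnaia, H.~Moulin, F.~Sandomirskiy, and E.~Yanovskaya. Competitive division of a mixed manna. \emph{Econometrica}, 85(6), 2017.

\bibitem[BS24]{BS24} S.~Br\^anzei and F.~Sandomirskiy. Algorithms for competitive division of chores. \emph{Mathematics of Operations Research}, 2024. arXiv:1907.01766.

\bibitem[CKMN24]{CKMN24} B.~R. Chaudhury, C.~Kroer, R.~Mehta, and T.~Nan. Competitive equilibrium for chores: from dual Eisenberg--Gale to a fast, greedy, LP-based algorithm. arXiv:2402.10439, 2024.

\bibitem[CLRS09]{CLRS09} T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein. \emph{Introduction to Algorithms}. MIT Press, third edition, 2009.

\bibitem[DK08]{DK08} N.~R. Devanur and R.~Kannan. Market equilibria in polynomial time for fixed number of goods or agents. In \emph{FOCS}, 2008.

\bibitem[DPSV08]{DPSV08} N.~R. Devanur, C.~H. Papadimitriou, A.~Saberi, and V.~V. Vazirani. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM}, 55(5), 2008.

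\bibitem[DS04]{DS04} M.~Develin and B.~Sturmfels. Tropical convexity. \emph{Documenta Mathematica}, 9, 2004.

\bibitem[EG59]{EG59} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30(1), 1959.

\bibitem[EK72]{EK72} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{Journal of the ACM}, 19(2), 1972.

\bibitem[GHMS23]{GHMS23} J.~Garg, M.~Hoefer, P.~McGlaughlin, and M.~Schmalhofer. Competitive equilibria with a constant number of chores. \emph{Journal of Artificial Intelligence Research}, 2023.

\bibitem[GM20]{GM20} J.~Garg and P.~McGlaughlin. Computing competitive equilibria with mixed manna. In \emph{AAMAS}, 2020.

\bibitem[GMQ24]{GMQ24} J.~Garg, A.~Murhekar, and J.~Qin. Constant-factor EFX exists for chores. arXiv:2407.03318, 2024.

\bibitem[GSW26]{GSW26} J.~Garg, E.~Sharma, and X.~Wu. Tight subsidy bounds for weighted proportional allocation of mixed manna. arXiv:2609.15208, 2026.

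\bibitem[KMN26]{KMN26} C.~Kroer, R.~Mehta, and T.~Nan. The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556, 2026.

\bibitem[LMTYZ26]{LMTYZ26} Q.~Liu, S.~Ma, Y.~Tao, M.~Yang, and W.~Zheng. Competitive equilibrium for linear chores is CLS-complete. arXiv:2611.06589, 2026.

\bibitem[Orl10]{Orl10} J.~B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In \emph{STOC}, 2010.

\bibitem[Var74]{Var74} H.~R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9(1), 1974.

\end{thebibliography}

\end{document}
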